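# Exponential Lower Bounds for the Core of Network Games with Unequal Capacities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gamble and Pazgal showed that the core of a linear programming game with a 0-1 matrix, one constraint per player and unit capacities is the set of optimal dual solutions. We show that changing a single capacity can destroy every short linear description of the core. There are weighted graphs on $n$ nodes for which raising one capacity to $1+\varepsilon$, for any $0<\varepsilon\le 1/n$, gives a core that requires $2^{\Omega(n)}$ inequalities, even with auxiliary variables. For bipartite graphs we find two exact thresholds. The core has a description of polynomial size if all capacities but one are equal, or if all capacities lie in a set $\{p,2p\}$. Two exceptional players, or any two distinct fixed capacities in a ratio other than two, can force exponential size. With rational data, testing core membership is coNP-complete in each of the exponential cases.

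## 1. Introduction

Linear programming duality is the main tool for finding core allocations of optimization games. Shapley and Shubik [1972] showed that it yields the whole core of the assignment game. In the production games of Owen [1975] it may yield only a part, and Samet and Zemel [1984] studied when the two sets agree. Gamble and Pazgal [1995] introduced a general game in which the players own the constraints of a linear program. Their Theorem 5, which we call the equivalence theorem, identifies the core with the dual optimal set when the matrix is 0-1, each player owns one row, and the right hand sides, or capacities, all equal one. They also observed that the dual allocations depend on the program chosen to represent the game, and that a program with $2^n$ variables always yields the whole core. This suggests that when the capacities are unequal, a moderately larger program might still do so.

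The closest earlier results concern the complexity of testing core membership. Fang, Zhu, Cai and Deng [2002] proved this problem coNP-complete for flow and production games. For $b$-matching games in which each edge may be used only once, Biró, Kern, Paulusma and Wojuteczky [2018] proved coNP-completeness at capacity three and studied the case $b\le2$. Sanità and Verberk [2024] gave a polynomial algorithm and a compact extended formulation for that case. The equivalence theorem concerns programs with no bounds on the edges. For these $b$-matching games, coNP-hardness was proved only recently by Gangam, Taherijam and Vazirani [2025], with the capacities as part of the input. Grabisch and Tiwary [2026] study extended formulations in cooperative games. Their exponential lower bounds are for cones of games rather than for the core of an individual game.

In this paper we prove unconditional lower bounds for the core itself, for games that depart only slightly from the hypothesis of the equivalence theorem. On a graph, one player whose capacity differs from the rest by an arbitrarily small amount can force size $2^{\Omega(n)}$. Thus the exponential program of Gamble and Pazgal is optimal up to the constant in the exponent, even for these games. The table gives the worst case size of a linear description of the core.

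| Matrix | Capacities | Size |
|---|---|---|
| any 0-1 matrix | all equal | polynomial (Gamble and Pazgal) |
| graph | all but one equal | $2^{\Theta(n)}$ |
| bipartite graph | all but one equal | polynomial |
| bipartite graph | all but two equal | $2^{\Theta(n)}$ |
| bipartite graph | $p$ or $2p$ | polynomial |
| bipartite graph | $p$ or $q$, for fixed $p<q\ne2p$ | $2^{\Theta(n)}$ |
| 0-1, at most three ones per column | $p$ or $q$, for fixed $p<q$ | $2^{\Theta(n)}$ |

With rational data, membership is coNP-complete in the exponential cases and polynomial in the others. The lower bounds are obtained by reduction from the stable set polytopes of Pelleriti and Pokutta [2026]. Using the earlier theorem of Göös, Jain and Watson [2018] in place of that preprint gives $2^{\Omega(n/\log n)}$ throughout.

Section 2 describes the model and the reduction scheme. Section 3 treats games with one or two exceptional players, and Section 4 treats games with two fixed capacities. Section 5 gives the polynomial descriptions.

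## 2. The Games and Their Formulations

Let $N$ be a set of $n$ players, also called nodes, and let $E$ be a family of subsets of $N$ of size at least two, called edges. Each node has a capacity $b_i>0$ and each edge has a weight $c_e\ge0$. We write $w(S)=\sum_{i\in S}w_i$.

A vector $x\in\mathbb R^E_+$ is *feasible for* a coalition $S$ if it vanishes on edges not contained in $S$ and the *load* $\sum_{e\ni i}x_e$ of each node is at most $b_i$. A node is *saturated* if equality holds. The value of $S$ is

$$v(S)=\max\{cx \mid x \text{ is feasible for } S\}.$$

This is the game of Gamble and Pazgal for a 0-1 matrix. By their Theorem 1, it and all its subgames have nonempty cores. We call it a *graph game* if all edges have two nodes, and a *transportation game* if the graph is bipartite. Put

$$U(v)=\{w \mid w(S)\ge v(S)\ \ \forall S\subseteq N\},\qquad \mathrm{Core}(v)=\{w\in U(v)\mid w(N)=v(N)\}.$$

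Every vector in $U(v)$ is nonnegative.

The *extension complexity* $\mathrm{xc}(P)$ of a polyhedron is the least number of inequalities in a system of linear equations and inequalities whose solution set maps affinely onto $P$. Clearly $\mathrm{xc}(\mathrm{Core}(v))\le2^n$.

A *formulation* of $v$ is any program in the framework of Gamble and Pazgal that induces $v$. It may have an arbitrary real matrix, several constraints per player, upper bounds, and public constraints with zero right hand side. Its *size* is the number of rows plus the number of columns. It is *complete* if the allocations obtained from its optimal dual solutions make up exactly the core.

*Proposition 1:* (a) If $v$ has a complete formulation of size $s$, then $\mathrm{xc}(\mathrm{Core}(v))\le(n+2)s$.

(b) If $U(v)=\{w\mid Bw+B'z\ge g \text{ for some } z\}$, and this system has $s$ rows and columns in all, then $v$ has a complete formulation of size $O(s)$.

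*Proof:* (a) The dual has one inequality per column, and at most one sign constraint per row or upper bound. Dividing the value of the upper bounds among the players takes at most $n$ nonnegative variables per column. Optimality is an equation, and the allocation is a linear function of these variables.

(b) Consider the program

$$\max\{g\lambda\mid \xi\le1,\ \ B^T\lambda-\xi\le0,\ \ B'^T\lambda=0,\ \ \lambda,\xi\ge0\},$$

in which player $i$ owns $\xi_i\le1$ and the other constraints are public. By duality the value of $S$ is $\min\{w(S)\mid w\in U(v)\}$. This equals $v(S)$, since a core vector of the subgame on $S$, extended by paying $v(N)$ to each other player, lies in $U(v)$. The dual allocations are the minimizers of $w(N)$ over $U(v)$, and these form the core. Q.E.D.

**The Reduction Scheme**

Throughout, $H$ is a graph on the vertices $1,\dots,h$, with $m\ge1$ edges and no isolated vertices. Let

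$$\mathcal B(H)=\{a\in[0,1]^h\mid a(C)\ge1\text{ for every vertex cover } C\text{ of }H\}.$$

A set $P$ of payoff vectors *encodes* $H$ if there is an affine map $a\mapsto w^a$ such that, for $a\in[0,1]^h$, we have $w^a\in P$ if and only if $a\in\mathcal B(H)$.

We use the following result (Pelleriti and Pokutta [2026], Main Theorem 4). There are constants $\kappa>0$ and $d_0$ such that, for every sufficiently large $h$, some graph with $h$ vertices and maximum degree at most $d_0$ has a stable set polytope of extension complexity at least $2^{\kappa h}$. Deleting an isolated vertex lowers the extension complexity by at most two, so we may discard such vertices.

*Proposition 2:* Suppose a class of games allows the addition of isolated players and contains, for every $H$, a game with $O(m)$ players whose core encodes $H$. Then for every large $n$ it contains an $n$-player game with $\mathrm{xc}(\mathrm{Core})=2^{\Omega(n)}$. If the game and the affine map are rational and computable from $H$ in polynomial time, then core membership is coNP-complete for the rational games in the class.

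*Proof:* We use the dualization of Martin [1991]. By definition, $\mathrm{xc}(\mathcal B(H))\le \mathrm{xc}(\mathrm{Core})+2h$. Let $V$ be the convex hull of the incidence vectors of the vertex covers. We claim that

$$V=\{y\in[0,1]^h\mid ay\ge1\ \ \forall a\in\mathcal B(H)\}.$$

The inclusion $\subseteq$ is clear. Supersets of covers are covers, so a point $y\in[0,1]^h\setminus V$ lies outside $V+\mathbb R^h_+$. Hence some $a\ge0$ has $ay<1\le a(C)$ for all covers $C$. Replacing each $a_j$ by $\min(a_j,1)$ preserves these inequalities, which proves the claim.

Now replace $\min\{ay\mid a\in\mathcal B(H)\}$ by the dual of its extended formulation. This gives

$$\mathrm{xc}(V)\le\mathrm{xc}(\mathcal B(H))+2h+1\le\mathrm{xc}(\mathrm{Core})+4h+1.$$

The map $y\mapsto 1-y$ takes $V$ to the stable set polytope. Choose the graphs above with $h$ a small multiple of $n$, and pad with isolated players, who receive zero in the core. The first assertion follows.

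For $a=(1/j,\dots,1/j)$, the vector $w^a$ is in the core exactly when $H$ has no vertex cover with fewer than $j$ vertices. This proves coNP-hardness. A violated coalition certifies nonmembership. Q.E.D.

The next lemma allows us to work with $U(v)$ and to ignore efficiency.

*Lemma 3:* Let $M$ be at least every weight of the game $v$.

(a) Give each player $i$ a new *partner* of capacity at least $b_i$, joined only to $i$, by an edge of weight $M$. If $0\le w\le Mb$, then $w\in U(v)$ if and only if $(w,\,Mb-w)$ is in the core of the new game.

(b) Starting again from $v$, raise the capacity of a player $t$ by one, and join $t$ to a new player of capacity one by an edge of weight $M$. Then $w\in\mathrm{Core}(v)$ if and only if the vector that pays $t$ an extra $M$, and the new player zero, is in the new core.

*Proof:* (a) Given a coalition, let $P$ be the set of its original players whose partners are also present, and let $R$ be the set of its other original players. The edges meeting $P$ carry total flow at most $b(P)$, and the remaining edges lie in $R$. So the coalition is worth at most $Mb(P)+v(R)$, and the partner edges attain this bound. It is paid at least $Mb(P)+w(R)$. Equality holds for subsets of $N$ and for the new grand coalition, which proves (a).

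(b) Let $t\in S\subseteq N$. From any solution for $S$ and the new player, we can remove at most one unit of flow at $t$, beginning with the new edge, to obtain a solution of the old game. So $S$ together with the new player is worth exactly $v(S)+M$, and $S$ alone is worth no more. The values of coalitions without $t$ are unchanged. Q.E.D.

## 3. Changing a Single Capacity

A small excess of capacity can travel along an alternating path of saturated players. We will choose weights that make this path behave like a directed path, and use an odd cycle to force it through a prescribed arc. The following lemma supplies the digraph. It adapts the switch construction of Fortune, Hopcroft and Wyllie [1980] for two disjoint paths.

*Lemma 4:* From $H$ one can construct in polynomial time a digraph $D$ with $O(m)$ vertices and arcs, a vertex $s$, a vertex $d$ with no outgoing arc, marked vertices $g_1,\dots,g_h$, and an arc $\alpha$ that is the only arc leaving its tail. Call a simple $s$–$d$ path *good* if it uses $\alpha$. Then:

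(i) There are integers $0<\ell_1<\ell_2$ such that every good path has $\ell_2$ arcs, of which $\ell_1$ precede $\alpha$.

(ii) The sets $\{j\mid g_j\text{ lies on the path}\}$ given by good paths are exactly the vertex covers of $H$.

*Proof:* Number the pairs $(j,e)$, where $j$ is an end of the edge $e$, by $k=1,\dots,2m$. Take vertices $A_k,B_k$ for $1\le k\le2m+1$. Switch $k$ has six vertices $X_i,Y_i,Z_i$ $(i=0,1)$ of its own, and the arcs

$$A_{k+1}\to Y_i\to X_i\to A_k,\qquad B_k\to X_i\to Z_i\to B_{k+1},\qquad Z_i\to Y_{1-i}.$$

Call the last arc *lane* $i$ of the switch. Put $s=A_{2m+1}$, $\alpha=(A_1,B_1)$ and $F_0=B_{2m+1}$. Add vertices $F_1,\dots,F_{h+m}=d$, and join consecutive vertices $F$ by two routes as follows.

- For a vertex $j$ of $H$, one route from $F_{j-1}$ to $F_j$ runs through lane 0 of each switch $(j,e)$ in turn, with a new arc before, between and after the lanes. The other has the same number of arcs and runs through new vertices, one of which is $g_j$.
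- For the $i$th edge $e$ of $H$, there is a route from $F_{h+i-1}$ to $F_{h+i}$ for each end $j$ of $e$. It consists of a new arc, lane 1 of switch $(j,e)$, and another new arc.

The new arcs enter a switch only at a vertex $Z$ and leave it only at a vertex $Y$.

A good path consists of a path $P$ from $s$ to $A_1$, the arc $\alpha$, and a path $Q$ from $B_1$ to $d$ disjoint from $P$. Suppose $A_k\in P$ and $B_k\in Q$, with $k\le2m$. Then $P$ enters $A_k$ from some $X_i$, so $Q$ leaves $B_k$ for $X_{1-i}$. Since $B_k$ and $A_k$ are taken, $P$ enters $X_i$ from $Y_i$ and $Q$ continues to $Z_{1-i}$. Since $Z_{1-i}$ and $Y_i$ are now taken, $P$ comes from $A_{k+1}$ and $Q$ continues to $B_{k+1}$.

By induction, the good path up to $F_0$ occupies all vertices $A$, $B$ and $X$, and both ends of one lane in each switch. The other lane is free, and every choice of free lanes is possible. After $F_0$, a path entering a free lane must cross it and leave along the route containing that lane. Thus $Q$ follows one route between each consecutive pair of vertices $F$. This proves (i).

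For each edge $e$, the path uses lane 1 of some switch $(j,e)$. Lane 0 of that switch is then blocked, so the path visits $g_j$. Hence the marked vertices on the path form a cover. Conversely, given a cover $C$, leave lane 1 free in the switches with $j\in C$, and lane 0 in the others. The path can then be completed so that it visits $g_j$ exactly for $j\in C$. Q.E.D.

*Theorem 5:* For every large $n$ there is a weighted graph on $n$ nodes, bipartite after the deletion of one edge, with a node $t$ that has the following property. For every $0<\varepsilon\le1/n$, the game with $b_t=1+\varepsilon$ and all other capacities one has $\mathrm{xc}(\mathrm{Core})=2^{\Omega(n)}$. Moreover, core membership is coNP-complete for rational graph games in which all capacities but one are equal.

*Proof:* Take $D$ from Lemma 4, put $K=4\ell_2$, and let $0<\varepsilon\le1/(4K)$. The players are a *junction* for each vertex of $D$, a *link* for each arc, one more link $\omega$ with tail $d$ and no head, and $t$. For now $b_t=\varepsilon$, and all other capacities are one. The edges are:

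- a *tail edge* of weight $2K$ from each link to its tail;
- a *head edge* of weight $2K-1$ from each link other than $\omega$ to its head;
- the edge $ts$ of weight $2K$, and the edge $\alpha\omega$ of weight $2K-1$.

Without $\alpha\omega$ the graph is bipartite. Put

$$\tau=\tfrac\varepsilon2(2K-\ell_1-\ell_2-1)>0.$$

The vector $w^a$ pays zero to $t$, pays $K+\tau a_j$ to $g_j$, and pays $K$ to everyone else. We show that $U(v)$ encodes $H$ under this map.

Let $x$ be feasible for $S$. For $i\in S\setminus\{t\}$ let $\sigma_i$ be one minus the load of $i$. Let $\varphi=x_{ts}$, let $R$ be the total flow on edges of weight $2K-1$, and let $a[S]=\sum_{g_j\in S}a_j$. Summing the loads gives

$$w^a(S)-cx=\tau a[S]+K\sum_i\sigma_i+R-K\varphi. \tag{1}$$

Given a cover $C$, take a good path for $C$, and let $S$ consist of its junctions and links together with $\omega$ and $t$. Put flow $\varepsilon$ on $ts$ and on the head edges of the links before $\alpha$. Put $\varepsilon/2$ on the other head edges of the path and on $\alpha\omega$. The tail edges can then be filled so that every node is saturated. Here $R=\frac\varepsilon2(\ell_1+\ell_2+1)$, so (1) equals $\tau(a(C)-1)$. Hence $w^a\in U(v)$ implies $a\in\mathcal B(H)$.

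Conversely, let $a\in\mathcal B(H)$ and suppose that (1) is negative for some $S$ and $x$. Then $\sum\sigma_i+R<K\varepsilon\le\frac14$, and also $\varphi\le\frac14$. So every junction and link in $S$ has load greater than $\frac12$ on tail edges. It follows that the tail of each link in $S$ is in $S$, and that each junction in $S$ is the tail of exactly one link in $S$.

For such a junction $u$ and its link $\beta$, comparing the two loads gives

$$\sigma_u+(\text{flow on the other edges at }u)=\sigma_\beta+(\text{flow on the other edges at }\beta),$$

where "other" excludes the edge $u\beta$. These are conservation equations for a flow in $D$, in which each arc carries the flow of its head edge. The supplies are $\varphi$ at $s$ and the slacks of the junctions. Flow is absorbed by the slacks of the links and by two *exits*, at the tails of $\alpha$ and $\omega$, each of which takes $x_{\alpha\omega}$.

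Decompose this flow into simple paths and cycles. Of the supply $\varphi$, let $f_1$ reach the exit of $\alpha$, let $f_2$ reach the exit of $\omega$, and let $f_0$ be the remainder. At most one link in $S$ leaves each vertex, so the paths starting at $s$ are initial segments of one simple path. If both exits are reached, this path ends at $d$ and is good. Therefore

$$f_1,f_2>0\ \Longrightarrow\ a[S]\ge1\text{ and the head edges carry at least }\ell_1f_1+\ell_2f_2. \tag{2}$$

Put $\mu=\min(f_1,f_2)\le\varepsilon/2$. The two exits take equal amounts, so the slacks of the junctions supply at least $|f_1-f_2|$. The slacks of the links absorb at least $f_0$. Thus $\sum\sigma_i\ge\varphi-2\mu$, and (1) is at least $\tau a[S]+R-2K\mu$. This is nonnegative if $\mu=0$. If $\mu>0$, then by (2) and $x_{\alpha\omega}\ge\mu$ it is at least

$$\tau-(2K-\ell_1-\ell_2-1)\mu\ge0.$$

This contradiction shows that $U(v)$ encodes $H$.

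Since $0\le w^a\le2Kb$, we may apply Lemma 3(a) with $M=2K$ and partners of capacity one. We then apply Lemma 3(b) to $t$. Both steps add only leaves. The resulting game has $O(m)$ players and the required capacities, and its core encodes $H$. Its graph and weights do not depend on $\varepsilon$. Now use Proposition 2. As $K=O(m)$, the padding can ensure $n\ge4K$. For the hardness of membership take $\varepsilon=1/(4K)$. Q.E.D.

In a bipartite graph a second exceptional player can take the place of the odd cycle.

*Theorem 6:* For every large $n$ and every $0<\varepsilon\le1/n$ there is an $n$-player transportation game with capacities $1+\varepsilon,\,1+\varepsilon/2,\,1,\dots,1$ and $\mathrm{xc}(\mathrm{Core})=2^{\Omega(n)}$. Core membership is coNP-complete for rational transportation games in which all capacities but two are equal.

*Proof:* Modify the game with $b_t=\varepsilon$ above. Delete $\alpha\omega$, and join $\omega$ by an edge of weight $K$ to a new player $t^*$ of capacity $\varepsilon/2$. Lower the weights of the two remaining edges at $\alpha$, and the payoff of $\alpha$, by $K/2$. Pay $K\varepsilon/2$ to $t$ and zero to $t^*$, and now take

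$$\tau=\tfrac\varepsilon2(K/2-\ell_1-\ell_2)>0.$$

For $S\ni t$, identity (1) becomes

$$w^a(S)-cx=\tfrac{K\varepsilon}2+\tau a[S]+\tfrac K2\sigma_\alpha+K\sum_{i\ne\alpha}\sigma_i+R-K\varphi, \tag{3}$$

where the slacks are those of the junctions and links in $S$. If $t\notin S$, the first and last terms are absent and the expression is nonnegative.

For a cover $C$, add $t^*$ to the coalition used before. Use the same flows, except that $\omega t^*$ carries $\varepsilon/2$ and $\sigma_\alpha=\varepsilon/2$. Then (3) equals $\tau(a(C)-1)$.

Now let $a\in\mathcal B(H)$ and suppose that (3) is negative. Again $\sum\sigma_i+R<\frac14$, and the edges $ts$ and $\omega t^*$ each carry at most $\frac14$. So junctions and links are paired as before. Take the slack $\sigma_\alpha$ and the edge $\omega t^*$ as the two exits. Then (2) holds, $f_2\le\varepsilon/2$, $f_1+f_2\le\varepsilon$, and (3) is at least

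$$\tfrac{K\varepsilon}2+\tau a[S]+R-\tfrac K2f_1-Kf_2.$$

This is nonnegative if $f_1=0$ or $f_2=0$. Otherwise (2) shows that it is at least

$$\tfrac{K\varepsilon}2+\tau-\left(\tfrac K2-\ell_1\right)(f_1+f_2)-\left(\tfrac K2+\ell_1-\ell_2\right)f_2\ge0,$$

since the left side is smallest, and equals zero, at $f_1=f_2=\varepsilon/2$. Hence $U(v)$ encodes $H$. Apply Lemma 3(a) with $M=2K$ and unit partners, then Lemma 3(b) to both $t$ and $t^*$, and conclude as before. Q.E.D.

## 4. Games with Two Capacities

In Section 3 the exceptional capacity depends on the number of players. We now fix two capacities and allow any number of players to have each. The weights can then all be equal. As in the reduction of Biró et al. [2018], the payoffs are chosen so that only coalitions able to saturate all their members can object.

*Theorem 7:* Fix real numbers $0<p<q$ with $q\ne2p$. For every large $n$ there is an $n$-player transportation game with unit weights, capacities in $\{p,q\}$ and $\mathrm{xc}(\mathrm{Core})=2^{\Omega(n)}$. If $p$ and $q$ are rational, core membership is coNP-complete for such games.

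*Proof:* We first simulate capacities in the ratio $1:2:3$. In a rooted tree with capacities in $\{p,q\}$, define the *residual* of a node to be its capacity less the residuals of its children. Call a number *realizable* if it is the residual of the root of a tree in which all residuals are positive.

The numbers $p$ and $q$ are realizable. A positive difference of realizable numbers is realizable, by making one root a child of the other. Hence

$$\gamma=\min\{p,\ q-p,\ |q-2p|\}$$

is realizable, and $0<\gamma\le q/3$. For $i=1,2,3$ the number $q-i\gamma$ is realizable or zero, so $i\gamma$ is realizable. The trees involved have bounded size.

Next we build a skeleton in which every edge joins a *child* to a *parent*. A *comb* on a list of nodes $u_1,\dots,u_r$ is a new path $k_1,k_1',k_2,k_2',\dots,k_r$. Each node of the path is a child of the next, and $u_i$ is made a child of $k_i$. The node $k_r$ is the *top*.

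Take a node $t_e$ for each edge $e$ of $H$, and nodes $t_j,z_j$ for each vertex $j$. For each $j$ build a comb $O_j$ on the nodes $t_e$ with $e\ni j$, followed by $t_j$. Build another comb on $t_j$ alone, and call its single node $g_j$. Make the tops of these two combs children of $z_j$. Finally build a comb on $z_1,\dots,z_h$, and call its top the *root* $o$. The nodes $t_e$ and $t_j$ have two parents, the root has none, and every other node has one. The graph is bipartite, with the unprimed comb nodes on one side.

The two children of $z_j$ form one *group*. Every other node except $o$ is a group by itself. Give $o$ the label 2. Give every other node the label one plus its number of child groups, which is 1, 2 or 3. Make each node with label $i$ the root of a private tree realizing $i\gamma$. This determines all the capacities. The added nodes are again groups by themselves.

Put $\rho(o)=0$, put $\rho(u)=\gamma$ for the other skeleton nodes, and let $\rho(u)$ be the residual for the added nodes. Then $\rho$ has a common positive value $\rho_X$ on each group $X$, and

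$$b_u=\rho(u)+\sum_{X\text{ a child group of }u}\rho_X. \tag{4}$$

Call $S$ *perfect* if some $x$ feasible for $S$ saturates all its nodes. With unit weights, $v(S)\le b(S)/2$, with equality exactly when $S$ is perfect. Order the groups $X_1,\dots,X_J$ so that each comes after the child groups of its members. Let $Z_i$ be the set of parents of $X_i$, and put

$$\Delta_i(S)=|S\cap Z_i|-|S\cap X_i|\in\{-2,\dots,2\}.$$

*Claim.* Let $x$ be feasible for $S$ and saturate it, and suppose that $\Delta_1(S)=\dots=\Delta_{i-1}(S)=0$. Then $\Delta_i(S)\ge0$. If $\Delta_i(S)=0$, each node of $S\cap Z_i$ receives exactly $\rho_{X_i}$ from $X_i$.

We use induction on $i$. First, $|S\cap X_i|\le1$, because a group of two nodes is the parent set of an earlier group $\{t_j\}$. If $S\cap X_i$ is empty, both assertions are clear. If $S\cap X_i=\{u\}$, then $u$ receives $\rho_X$ from each of its child groups. By (4) it sends $\rho(u)>0$ to its parents, so at least one parent is in $S$. If exactly one is, that parent receives the whole amount. This proves the claim.

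We now find the coalitions on which all $\Delta_i$ vanish. In such a coalition each comb and each private tree is wholly present or wholly absent, and each $z_j$ is present exactly when $o$ is. If $o$ is absent, so are the children of each $z_j$, and the coalition is empty. If $o$ is present, exactly one of $O_j$ and $g_j$ is present for each $j$. For an edge $e=ij$, the equation for $t_e$ says that at most one of $O_i,O_j$ is present, and that $t_e$ is present exactly when one is.

Hence the set $C$ of indices $j$ for which $g_j$ is present is a vertex cover, and it determines the coalition, which we call $S_C$. Every cover arises in this way. Each $S_C$ is perfect by (4): let each member $u\ne o$ send $\rho(u)$ to its unique parent in $S_C$.

Define the additive function

$$\delta(S)=\sum_{i=1}^J3^{J-i}\Delta_i(S).$$

It vanishes on $\emptyset$ and on each $S_C$. For every other perfect $S$ the first nonzero $\Delta_i(S)$ is positive, so

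$$\delta(S)\ge3^{J-i}-2(3^{J-i-1}+\dots+1)=1.$$

Let $\eta>0$ be a lower bound for $b(S)/2-v(S)$ over the coalitions that are not perfect. Put $\tau=\min(\eta,p/2)/(1+\sum_u|\delta_u|)$ and

$$w^a=\tfrac12b+\tau\Big(\delta-\mathbf e_o+\sum_ja_j\mathbf e_{g_j}\Big),$$

where $\mathbf e_u$ denotes a unit vector. Then $0\le w^a\le b$. The difference $w^a(S)-v(S)$ is nonnegative for imperfect $S$, by the choice of $\tau$. It is nonnegative for perfect $S$ with $\delta(S)\ge1$. For $S_C$ it equals $\tau(a(C)-1)$. So $U(v)$ encodes $H$.

Apply Lemma 3(a) with $M=1$ and partners of capacity $q$, and then Proposition 2. Rational $p,q$ can be scaled to integers. Then $v(S)$ is an integer, so we may take $\eta=\frac12$, and the construction runs in polynomial time. Q.E.D.

The exception $q=2p$ disappears once edges with three nodes are allowed.

*Theorem 8:* Fix any $0<p<q$. Among games with capacities in $\{p,q\}$ and at most three nodes per edge, for every large $n$ there is an $n$-player game with $\mathrm{xc}(\mathrm{Core})=2^{\Omega(n)}$. For rational $p,q$ and weights, core membership is coNP-complete for this class.

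*Proof:* By Theorem 7 and scaling we may assume $p=1$ and $q=2$. Use the same skeleton with $\gamma=1$ and no private trees. Nodes with labels 1 and 2 receive those capacities.

Replace each node $u$ with label 3 by three nodes $u,u',u''$ of capacity 2, and add the edge $\{u,u',u''\}$ with weight $3/2$. The node $u$ keeps its parent, while $u'$ and $u''$ each take one of its two child groups. After the differences for those groups, and before the difference for the group of $u$, insert

$$|S\cap\{u''\}|-|S\cap\{u'\}|\qquad\text{and}\qquad|S\cap\{u\}|-|S\cap\{u'\}|.$$

Suppose $S$ is perfect and the earlier differences vanish. If $u'\in S$, it receives one unit from its child, so the new edge carries one unit and all three nodes are present. Hence both new differences are nonnegative. If both vanish, the three nodes are present or absent together, and when they are present $u$ sends exactly one unit to its parent. The claim and the description of the sets $S_C$ therefore hold as before.

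Every edge $e$ has weight $|e|/2$, so the perfect coalitions are still those with $v(S)=b(S)/2$. By Cramer's rule we may take $\eta=1/(2\cdot n_0!)$, where $n_0$ is the number of nodes. Finish as before, using $M=3/2$. Q.E.D.

## 5. Games with Compact Cores

We now show that Theorems 6 and 7 are sharp. In a transportation game the support of an extreme feasible solution is a forest, and each of its trees has at most one unsaturated node. Indeed, the columns of the support are linearly independent on the saturated rows. Call the restriction of such a solution to one tree a *tree solution*. Then $w\in U(v)$ if and only if $w\ge0$ and $w(T)\ge cx$ for every tree solution $x$ with node set $T$.

The first result is the counterpart, for unbounded edges, of the theorem of Sanità and Verberk [2024]. Here ordinary shortest paths suffice.

*Theorem 9:* A transportation game with capacities in $\{p,2p\}$ has a complete formulation of size $O(n^3)$.

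*Proof:* Scale so that $p=1$, and call nodes *small* or *large* according to their capacity. Put $y_u=w_u/b_u$ and $r_{uu'}=y_u+y_{u'}-c_{uu'}$. For a tree solution, $w(T)-cx$ equals $\sum r_ex_e$ plus $y_u$ times the slack of the unsaturated node $u$, if there is one.

Tree solutions are integral. Each is therefore a single edge with flow two, or a path with unit flows, large inner nodes and at least one small end. So $w\in U(v)$ if and only if the following hold:

- $y\ge0$, and $r\ge0$ on edges between large nodes;
- every path from a small node $s$, through large inner nodes, to a node $u\ne s$ has $r$-length at least $0$ if $u$ is small, and at least $-y_u$ if $u$ is large.

For each small $s$ introduce potentials $\psi_u$ on the large nodes, with $\psi_s=0$. Require $\psi_u+y_u\ge0$ for large $u$. For every edge $u'u$ with $u'$ large or equal to $s$, require

$$\psi_{u'}+r_{u'u}\ge\psi_u\ \ (u\text{ large}),\qquad \psi_{u'}+r_{u'u}\ge0\ \ (u\ne s\text{ small}).$$

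Summing these inequalities gives the path conditions. Conversely, if the two conditions above hold, take $\psi$ to be the shortest path distance from $s$ through large nodes, with a common large value on unreachable nodes. Proposition 1(b) now applies. Q.E.D.

*Theorem 10:* A transportation game in which all capacities but one are equal has a complete formulation of size $O(n+|E|)$.

*Proof:* Scale the common capacity to one. Let the remaining player $t$ have capacity $k+\theta$, with $k$ an integer and $0\le\theta<1$. Let $\Gamma$ be the set of neighbors of $t$. Put $\pi_u=c_{tu}-w_u$ for $u\in\Gamma$, and $r_{uu'}=w_u+w_{u'}-c_{uu'}$ for edges not at $t$. Tree solutions that avoid $t$ are single edges. So we require $w\ge0$ and $r\ge0$, and assume these from now on.

Consider a tree solution containing $t$. An edge has integral flow unless it lies on the path from $t$ to another, unsaturated, node. Hence the solution has the following form. There is flow one from $t$ to each member of a set $F\subseteq\Gamma$ with $|F|\le k$. There is also a possibly empty path $\Pi=(u_1,\dots,u_l)$, avoiding $t$ and $F$, with $u_1\in\Gamma$. The edge $tu_1$ carries $\theta$, and the edges of $\Pi$ carry $1-\theta,\theta,\dots$ in turn. Conversely, every pair $(F,\Pi)$ of this form gives a feasible solution.

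Let $\theta_u=\theta$ for nodes on the side of $t$, and $\theta_u=1-\theta$ on the other side. Put $g(\emptyset)=0$ and

$$g(\Pi)=\theta\pi_{u_1}-\sum_{i<l}\theta_{u_i}r_{u_iu_{i+1}}-\theta_{u_l}w_{u_l}.$$

The remaining condition for $w\in U(v)$ is that $w_t\ge\pi(F)+g(\Pi)$ for all such pairs. We claim that

$$\max_{F,\Pi}\,[\pi(F)+g(\Pi)]=\min_{\lambda\ge0}\ \max_\Pi\Big[k\lambda+g(\Pi)+\sum_{u\in\Gamma\setminus\Pi}(\pi_u-\lambda)^+\Big]. \tag{5}$$

The inequality $\le$ is immediate. If at most $k$ of the numbers $\pi_u$ are positive, equality holds with $\lambda=0$. Otherwise let $T$ consist of $k+1$ neighbors with the largest values of $\pi$, let $\lambda$ be the least of these values, and let $\Pi$ attain the inner maximum on the right.

If $\Pi$ meets $T$ in a node other than $u_1$, cut off the part of $\Pi$ before its last node $u$ in $T$. The graph is bipartite, so the flows on the rest of the path do not change. Thus $g$ changes by at least

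$$\theta(\pi_u-\pi_{u_1})\ge\theta(\lambda-\pi_{u_1})\ge-(\pi_{u_1}-\lambda)^+,$$

while the sum in (5) gains at least $(\pi_{u_1}-\lambda)^+$. We may therefore assume that $\Pi$ contains at most one node of $T$. Obtain $F$ from $T$ by deleting that node or, if there is none, a node with $\pi_u=\lambda$. The two brackets in (5) are then equal, which proves the claim.

To express (5) linearly, introduce $\lambda\ge0$, and variables $\mu_u\ge0$ with $\mu_u\ge\pi_u-\lambda$ for $u\in\Gamma$. Put $\mu_u=0$ elsewhere. Introduce potentials $\psi_u$ for $u\ne t$, and require

$$\psi_u\le\mu_u+\theta_uw_u,\qquad \psi_u\le\mu_u+\theta_ur_{uu'}+\psi_{u'}\quad(uu'\in E,\ u'\ne t),$$

$$w_t\ge k\lambda+\mu(\Gamma),\qquad w_t\ge k\lambda+\mu(\Gamma)+\theta\pi_u-\psi_u\quad(u\in\Gamma).$$

The step costs in the first line are nonnegative, so its largest solution $\psi$ is given by shortest simple paths. Thus suitable potentials exist exactly when $w_t\ge k\lambda+g(\Pi)+\mu(\Gamma\setminus\Pi)$ for all $\Pi$. By (5) the system describes $U(v)$, and Proposition 1(b) applies. Q.E.D.

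Remarks:

1. For rational data the systems above test core membership in polynomial time. Any three distinct capacities include two whose ratio is not two. Hence, for transportation games with capacities in a fixed set of positive integers, membership is polynomial if the set is contained in some $\{p,2p\}$, and coNP-complete otherwise. Since the programs are integral, the same holds for the bipartite integer $b$-matching game with unbounded edges.

2. Two cases for nonbipartite graphs are not settled here. One is the capacity set $\{p,2p\}$. The other is a single exceptional player whose capacity is fixed independently of $n$.
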